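# How Large Should a Subtree Query Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive hierarchical clustering, a user is shown a tree on $k$ random points out of $n$, and either accepts it or corrects one triplet. We ask how $k$ should be chosen. For every $k$, we determine up to logarithmic factors how many queries are needed to come within triplet distance $\varepsilon$ of the target, when the user may give any valid correction. Larger subtrees help at first and then hurt. For $\varepsilon\ge 1/n$ the best fixed size is about $\varepsilon^{-1/3}$, and it lowers the cost from $n/\varepsilon$ to $n/\varepsilon^{1/3}$. For exact recovery the best fixed size is about $\sqrt n$, at a cost of $n^{3/2}$. If instead the size is doubled on a fixed schedule, $O(n\log^2 n)$ random subtrees recover the target exactly.

## 1 Introduction

A *subtree query* asks a person to proofread a small piece of a hierarchy. Vikram and Dasgupta (2016) proposed these queries as a way of steering a clustering algorithm toward the tree $T^*$ that its user has in mind. They measured progress by the *triplet distance* $\mathrm{TD}(T^*,T)$, the fraction of the triplets of $T^*$ that $T$ violates. Their experiments compared showing three points, ten points, and the entire tree.

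How many points should be shown? A larger subtree is more likely to expose a mistake, and an acceptance certifies more. But a correction is still only one triplet, and when many mistakes are on display the user may pick an uninformative one.

We study this tradeoff for random subtree querying. The data set $X$ has $n$ points, all trees are rooted and binary, and $ab|c$ stands for the triplet $(\{a,b\},c)$. A query of size $k$ goes as follows.

- A set $S$ of $k$ points is drawn uniformly from $X$, independently of the past.
- The machine displays a tree of its choice on $S$.
- The user accepts if this tree is $T^*|_S$. Otherwise the user returns any triplet of $T^*|_S$ that it violates.

Let $N_{\rm fix}(n,k,\varepsilon)$ be the least number of size-$k$ queries with which some randomized machine outputs a tree $T$ satisfying $\mathrm{TD}(T^*,T)\le\varepsilon$ with probability at least $9/10$, for every target and every user. Define $N_{\rm var}(n,k,\varepsilon)$ in the same way, except that the machine may pick any size from $3$ to $k$ before each subset is drawn. Put

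$$G=\frac{n}{k^2}\min\Big(\frac1\varepsilon,\,n\Big)+\frac{n}{k^3}\min\Big(\frac1\varepsilon,\,n^2\Big).$$

**Theorem 1.** *For all sufficiently large $n$, all $3\le k\le n$ and all $0\le\varepsilon\le10^{-4}$,*

$$N_{\rm fix}=\widetilde\Theta(nk+G)\qquad\text{and}\qquad N_{\rm var}=\widetilde\Theta(n+G),$$

*where $\widetilde\Theta$ hides a factor $O(\log^2 n)$ in each direction, with absolute constants.*

#### The best fixed size

The term $G$ is the cost of waiting for the relevant points to appear together. It must be paid even if the user writes out all of $T^*|_S$. The term $nk$ is the cost of letting the user choose a single correction. Balancing the two gives four regimes, with logarithms omitted.

| Accuracy | Best size $k$ | Queries |
|---|---|---|
| $\varepsilon\ge n^{-1}$ | $\varepsilon^{-1/3}$ | $n\,\varepsilon^{-1/3}$ |
| $n^{-4/3}\le\varepsilon\le n^{-1}$ | $n^{1/3}$ | $n^{4/3}$ |
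| $n^{-2}\le\varepsilon\le n^{-4/3}$ | $\varepsilon^{-1/4}$ | $n\,\varepsilon^{-1/4}$ |
| $0\le\varepsilon\le n^{-2}$ | $n^{1/2}$ | $n^{3/2}$ |

The lower bounds hold even for a *top-down* user, who starts at the root of the displayed tree and descends only past correct splits. This is the rule simulated by Vikram and Dasgupta, with ties broken unhelpfully.

#### Letting the size grow

The user can stall only while the displayed subtrees are full of mistakes. A machine that starts with three points and doubles the size every $O(n\log n)$ queries avoids this situation, and the term $nk$ drops to $n$. Continuing up to size $n$ recovers $T^*$ exactly in $O(n\log^2 n)$ queries, with no intelligent choice of subsets.

These results count queries only. Our machine takes exponential time and does not use the geometry of the data. Unlike the sampler of Vikram and Dasgupta, it chooses its display after seeing $S$, and the display need not respect earlier corrections. The lower bounds cover machines with or without these freedoms.

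### 1.1 Other related work

The closest work is that of Dasgupta and Luby (2017), who analyze random queries with adversarial partial corrections for general hypothesis classes. For trees their bound is $O(k^3n\log n/\varepsilon)$. It holds for every consistent learner and every query distribution, but it worsens as $k$ grows. Avdiukhin et al. (2023) show that, for constant $k$, the distribution-free sample complexity of fully labeled $k$-tuples is $\widetilde\Theta(n/\varepsilon)$. Arvanitakis et al. (2026) give a polynomial-time algorithm that uses $O_\varepsilon(n)$ random noisy quartets. Steel and Sanderson (2010) ask which families of subsets have restrictions that determine a tree. We know of no earlier rate in triplet distance that improves with $k$, or that identifies a best $k$.

If the machine may choose its triples, $\Theta(n\log n)$ adaptive queries are necessary and sufficient, while non-adaptive schemes need $\Omega(n^3)$ (Pearl and Tarsi, 1986; Emamjomeh-Zadeh and Kempe, 2018). Tosh and Dasgupta (2018) study actively chosen subtrees.

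Showing the entire tree is an equivalence query (Angluin, 1988). For rankings, Alon, Moran and Moran (2026) show that the number of such queries is $\Theta(n\log n)$ when counterexamples are truthful, and they also handle lies. Our Lemma 2 is a version for trees of the strong-majority argument that they use for geometric rankings. Like their lower bound for lies, our Lemma 11 has the user answer from a family of constraints that no hypothesis can satisfy all at once. We also use halving (Angluin, 1988), weighted majority (Littlestone and Warmuth, 1994), and a leave-one-out argument of the kind used in sample compression (Floyd and Warmuth, 1995).

## 2 Trees on random subsets

Write $\rho=k/n$ and $\Lambda=n\ln n$. There are $(2n-3)!!\le e^\Lambda$ trees on $X$. We say $T$ is *wrong on* $A$ if $T|_A\ne T^*|_A$. This happens exactly when $T$ is wrong on some three points of $A$. "With high probability" means with probability $1-O(1/n)$.

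For a uniform $k$-set $S$ and a fixed set $I$, define the pseudometrics

$$d(T,T')=\Pr\big[T|_S\ne T'|_S\big],\qquad d_I(T,T')=\Pr\big[T|_S\ne T'|_S \;\big|\; I\subseteq S\big].$$

We write $d^k$ when the size matters. Two padding facts will be used repeatedly.

- **(P1)** Let $A$ be a random set of at most $k$ points whose law is invariant under permutations of $X$. Adding random points turns $A$ into a uniform $k$-set. So $T$ and $T'$ differ on $A$ with probability at most $d(T,T')$.
- **(P2)** Let $J\subseteq I$, and let $R$ be a uniform $(k-|I|)$-subset of $X\setminus I$. We can generate $R$ by drawing a uniform $k$-set $S'\supseteq J$ and subsampling $S'\setminus I$. So $T$ and $T'$ differ on $J\cup R$ with probability at most $d_J(T,T')$.

### 2.1 What to display

Suppose the machine holds a distribution $\mu$ over trees. It would like every possible correction to rule out much of $\mu$. Majority vote on each triple need not give a tree, but a large enough supermajority does.

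**Lemma 2.** *Let $I\subseteq S$, and suppose all trees in the support of $\mu$ agree on $S\setminus I$. Then there is a tree $U$ on $S$ such that every triplet violated by $U$ is violated with $\mu$-probability at least $1/(|I|+1)$.*

*Proof.* Let $Z$ be the set of triplets on $S$ that are violated with probability less than $1/(|I|+1)$. For $A\subseteq S$ with $|A|\ge2$, form the Aho graph on $A$, with an edge $\{a,b\}$ for each $ab|c\in Z$ having $a,b,c\in A$. We claim that it is disconnected.

The triplets of the common tree on $A\setminus I$ hold with probability one. They connect $A\setminus I$ into at most two components, the two sides of its root, and so they leave at most $|I|+2$ components in $A$. If the graph were connected, at most $|I|+1$ further triplets of $Z$ would connect it. By a union bound, some tree in the support satisfies all these triplets. The root split of its restriction to $A$ then separates the ends of none of their edges, a contradiction.

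As in the BUILD algorithm (Aho et al., 1981), we can therefore split $S$ recursively along connected components. The resulting tree satisfies all of $Z$. ∎

Call a tree on $S$ *cautious* for $\mu$ if it maximizes the minimum, over the triplets it violates, of the $\mu$-probability of violating that triplet. Any two trees agree on two points, so this minimum is always at least $1/k$. It is at least $1/4$ if all of $\mu$ agrees outside some three points of $S$. By conditioning, it is at least $1/8$ if half of $\mu$ does.

## 3 Learning from random subtrees

The machine first makes $d(T,T^*)$ a small constant. It then ensures that the remaining mistakes are not concentrated on particular points or pairs. Finally it drives $d(T,T^*)$ down further. The middle step is what makes a large subtree worth many small ones.

### 3.1 Discarding trees

The procedure ELIM maintains a set $V$ of trees containing $T^*$, and displays a cautious tree for the uniform distribution on $V$. After a correction it discards the trees that violate the returned triplet. After an acceptance it discards the trees that differ from the display on $S$.

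**Lemma 3.** *Start ELIM from the set of all trees. After $N\ge32k\Lambda/\delta$ queries, every survivor has $d(T,T^*)\le\delta$, except with probability $e^{-3\Lambda}$.*

*Proof.* Each correction removes at least a $1/k$ fraction of $V$, so there are at most $k\Lambda$ corrections. By a Chernoff bound, a fixed tree with $d(T,T^*)>\delta$ is wrong on more than $k\Lambda$ of the subsets, except with probability $e^{-4\Lambda}$. One of those queries is accepted, and the tree is discarded. Take a union bound over trees. ∎

Once all trees in $V$ are fairly accurate, the factor $k$ disappears.

**Lemma 4.** *Suppose every $T\in V$ has $d(T,T^*)\le1/256$. After $N\ge64\Lambda/\gamma$ further queries of ELIM, every survivor has $d(T,T^*)\le\gamma$, except with probability $e^{-3\Lambda}$.*

*Proof.* Fix $T$ with $p=d(T,T^*)>\gamma$. For each $S$ on which $T$ is wrong, choose three points $t(S)\subseteq S$ on which it is wrong. For $T'\in V$, let $B(T')$ be the event that $T$ is wrong on $S$ and $T'$ is wrong on $S\setminus t(S)$.

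Color the points of $S$ red or blue by fair coins. Given $B(T')$, there is probability at least $1/64$ that $T$ is wrong on the red set and $T'$ is wrong on the blue set. By (P1), $T$ is wrong on the red set with probability at most $p$. Given the red set, (P2) shows that $T'$ is wrong on the blue set with probability at most $1/256$. Hence $\Pr[B(T')]\le p/4$.

Call a query *useful* if $T$ is wrong on $S$ and at least half of the current $V$ agrees with $T^*$ on $S\setminus t(S)$. Average over $T'\in V$ and apply Markov's inequality. This shows that each query is useful with probability at least $p/2$, whatever the past.

A useful query that is corrected removes at least $1/8$ of $V$, which can happen at most $8\Lambda$ times. A useful query that is accepted rules out $T$. The number of useful queries dominates a binomial of mean at least $32\Lambda$, so $T$ survives with probability at most $e^{-4\Lambda}$. Take a union bound over trees. ∎

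#### Doubling the size

Suppose $k\le k'\le2k$. A uniform $k'$-set can be split at random into ten parts of size at most $\lfloor k/3\rfloor$. Any three of its points lie in a union of three parts, so (P1) gives

$$d^{k'}\le\tbinom{10}{3}\,d^k=120\,d^k.$$

Fix a constant $\delta\le1/(120\cdot256)$. Apply Lemma 3 at size three. Then repeatedly double the size, capping it at $k$, and apply Lemma 4 with $\gamma=\delta$ at each new size. With high probability, after $O(\Lambda\log k)$ queries all survivors have $d^k(T,T^*)\le\delta$. When $k=n$, the only survivor is $T^*$.

We call the task of reaching $d^k(T,T^*)\le\delta$ for all $T\in V$ the *warm start*. It costs $O(k\Lambda)$ queries at a fixed size, and $O(\Lambda\log k)$ with doubling.

### 3.2 Spreading the error evenly

After the warm start, a tree in $V$ may still misplace a few points entirely. It can be repaired near any given points by pruning and regrafting just those points. Fix $\eta=10^{-6}$.

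**Lemma 5.** *There is an absolute constant $0<\delta\le\eta$ with the following property. If $d(T,T^*)\le\delta$ and $1\le|I|\le3$, then some tree $T'$ that agrees with $T$ on $X\setminus I$ has $d_I(T',T^*)\le\eta$.*

*Proof.* See Appendix A. ∎

From now on $\delta$ is this constant. There are at most $(2n)^3$ candidates for $T'$, so a good one can be found with few queries.

**Lemma 6.** *Let $T$ and $I$ be as in Lemma 5, and let $M=\lceil C\ln n\rceil$ for a large enough constant $C$. Suppose the machine has $M$ queries whose subsets are independent draws from a law on $k$-sets containing $I$ that is within total variation $\eta$ of uniform. Then it can find a tree $E$ with $d_I(E,T^*)\le24\eta$, except with probability $n^{-5}$.*

*Proof.* Let $\mathcal E$ be the set of trees that agree with $T$ on $X\setminus I$. Give each weight one. Display a cautious tree for the weighted distribution, and after each correction halve the weight of every tree that violates it. At the end, output the tree of $\mathcal E$ that disagrees with the fewest accepted displays.

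By Hoeffding's inequality, except with probability $n^{-5}$, each $E\in\mathcal E$ is wrong on a fraction of the subsets that is within $2\eta$ of $d_I(E,T^*)$. So the tree $T'$ of Lemma 5 is wrong on $b\le3\eta M$ subsets, and its final weight is at least $2^{-b}$.

Each correction multiplies the total weight by at most $7/8$. Hence there are at most $8\ln|\mathcal E|+6b\le19\eta M$ corrections. The output is wrong on at most $b+19\eta M\le22\eta M$ subsets, and the claim follows. ∎

Put $\eta_i=50^i\eta$. Call $V$ *$j$-uniform* if it contains $T^*$ and every $T\in V$ satisfies

$$d(T,T^*)\le\delta,\qquad d_I(T,T^*)\le\eta_{|I|}\quad\text{whenever }1\le|I|\le j.$$

Running Lemma 6 separately for every $j$-set would take about $n^j$ queries. We save a factor of about $k^j$ by letting the user's corrections point out the sets that need repair.

**Lemma 7.** *For $j=1,2,3$, a $(j-1)$-uniform set can be reduced to a $j$-uniform subset with $O((n/k)^j\log^2n)$ queries, with high probability.*

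*Proof.* Pick $T_0\in V$ and display $T_0|_S$ for $N_1=\lceil C'\rho^{-j}\ln n\rceil$ queries, where $C'$ is a large constant. *Flag* every $j$-subset of the three points of every correction.

*Sets that need repair are flagged.* Suppose $|I|=j$ and $d_I(T_0,T^*)>\eta_j/2$, and note that $\eta_j/2\ge j\eta_{j-1}+\eta$. Condition on $I\subseteq S$. For each $a\in I$, (P2) shows that $T_0$ is wrong on $S\setminus\{a\}$ with probability at most $\eta_{j-1}$. So with probability at least $\eta$, the tree $T_0$ is wrong on $S$ but right on every $S\setminus\{a\}$ with $a\in I$. Any valid correction then contains $I$. Since $\Pr[I\subseteq S]\ge\frac29\rho^j$, all such $I$ are flagged with high probability.

*Flagged sets rarely crowd a query.* With high probability, every set $K$ with $|K|\le j$ lies in at most $2N_1\rho^{|K|}$ of the subsets drawn. It then lies in at most $6N_1\rho^{|K|}$ flagged sets. Fix a flagged $I$, and classify the flagged sets by their intersection $K$ with $I$. The expected number of them inside a fresh uniform $S\supseteq I$ is at most

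$$\sum_{K\subseteq I}6N_1\rho^{|K|}\cdot\rho^{\,j-|K|}=O(\log n).$$

By Markov's inequality, there is an integer $L=O(\log n)$, the same for all $I$, that this number exceeds with probability at most $\eta$.

*The repairs can share queries.* When a new subset contains at most $L$ flagged sets, assign it to at most one of them, each with probability exactly $1/L$. Ignore unassigned queries. The subsets assigned to a flagged $I$ are independent, with a law within total variation $\eta$ of uniform on $k$-sets containing $I$. They arrive at rate $\Omega(\rho^j/L)$. After $O(\rho^{-j}\log^2n)$ queries, every flagged set has received $M$ of them with high probability, and Lemma 6 supplies a tree $E_I$.

For unflagged $I$ put $E_I=T_0$. With high probability, $d_I(E_I,T^*)\le\eta_j/2$ for every $j$-set $I$. Keep those $T\in V$ that satisfy $d_I(T,E_I)\le\eta_j/2$ for all $I$. This retains $T^*$, and the triangle inequality gives $j$-uniformity. ∎

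### 3.3 From subtrees to triplets

When mistakes are spread evenly, a wrong subtree typically contains few wrong triples.

**Lemma 8.** *If $T$ belongs to a $j$-uniform set, with $j\in\{1,2\}$, then*

$$\mathrm{TD}(T^*,T)=O\big(d(T,T^*)/k^{j+1}\big).$$

*Proof.* Let $D$ be the family of three-point sets on which $T$ is wrong. For a pair $K$, let $h(K)$ count the members of $D$ that contain it. Give $t\in D$ the weight

$$\phi(t)=\frac{1}{1+\rho\max_{K\subset t,\,|K|=2}h(K)}.$$

The members containing any one pair have total weight at most $1/\rho$.

We always have $\phi(t)\ge1/(k+1)$. If $j=2$, then $1/2\le1-d_K(T,T^*)\le e^{-\rho h(K)/3}$ for every pair $K$. Hence $\rho h(K)<3$, and $\phi(t)\ge1/4$.

Let $W$ be the total weight of the members of $D$ inside $S$. Let $W_x$ count only those containing $x$, and put $w_x=\mathbb E[W_x\mid x\in S]$. For $t\in D$ with $x\in t$, classify the members of $D$ containing $x$ by their intersection with $t$. The set $t$ contributes at most $1$, and so does each of the two pairs in $t$ through $x$. Conditioning on more points of $S$ only makes other points less likely, so

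$$\mathbb E[W_x\mid t\subseteq S]\le 3+w_x.$$

Thus $\mathbb E[W_x^2\mid x\in S]\le w_x(3+w_x)$. By Cauchy–Schwarz, $1/2\ge d_{\{x\}}(T,T^*)\ge w_x/(3+w_x)$, so $w_x\le3$.

Now classify all members of $D$ by whether they share three, two, one or no points with $t$. This gives

$$\mathbb E[W\mid t\subseteq S]\le1+3+9+\mathbb EW.$$

As before, $d(T,T^*)\ge\mathbb EW/(13+\mathbb EW)$. Since $d(T,T^*)\le1/2$, we get $\mathbb EW\le26\,d(T,T^*)$. Finally, $\mathbb EW\ge\binom k3\,\mathrm{TD}(T^*,T)\min_t\phi(t)$. ∎

*Proof of the upper bounds in Theorem 1.* Perform the warm start, and then apply Lemma 7 up to level $j$.

If $j\le2$, run Lemma 4 with $\gamma$ a small constant times $\varepsilon k^{j+1}$, and output any survivor. By Lemma 8 its triplet distance is at most $\varepsilon$. The cost after the warm start is

$$O\Big(\frac{n^j}{k^j}\log^2n+\frac{n\log n}{\varepsilon k^{j+1}}\Big).$$

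If $j=3$, only $T^*$ remains, because a tree that is wrong on a triple $I$ has $d_I(T,T^*)=1>\eta_3$. The cost after the warm start is $O((n/k)^3\log^2n)$.

Take $j=1$ for $\varepsilon\ge1/n$, take $j=2$ for $n^{-2}\le\varepsilon<1/n$, and take $j=3$ otherwise. ∎

## 4 Lower bounds

Throughout this section $\varepsilon\le10^{-4}$. Since $N_{\rm fix}\ge N_{\rm var}$, the next three lemmas complete the proof of Theorem 1. The first two hold for any user who chooses corrections by a fixed rule depending only on the display and $T^*|_S$.

### 4.1 Points that never meet

**Lemma 9.** $N_{\rm var}=\Omega(G)$.

*Proof.* Give the machine $T^*|_S$ for $N$ independent uniform $k$-sets. From these it can simulate $N$ queries of any sizes up to $k$.

Fix $j\in\{2,3\}$ and let $s=\max\big(j,\lceil n(200\varepsilon)^{1/(j-1)}\rceil\big)$, so that $s\le n/4$. Form $\lfloor n/(2s)\rfloor$ blocks of $s$ points. The other points form a fixed *base* subtree, and the blocks hang from a path above it.

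- For $j=2$, the points hang singly, one block after another, in uniformly random order within each block. A *test triple* is two points of a block and one base point.
- For $j=3$, each block hangs as a subtree of fixed shape with a uniformly random labeling. A *test triple* is three points of a block.

In both cases, test triples make up at least a fraction $(s/n)^{j-1}/18$ of all triples.

Call a block point *idle* if no subset contains it together with $j-1$ other points of its block. Permuting the idle points of a block changes nothing that the machine has seen. So the output is wrong with probability at least $1/2$ on any test triple whose block points are all idle.

A point fails to be idle with probability at most $N\rho^js^{j-1}$. Suppose this is at most $1/6$. Then the expected fraction of wrong test triples is at least $1/4$, and so the fraction is at least $1/8$ with probability at least $1/7$. In that event $\mathrm{TD}\ge(s/n)^{j-1}/144>\varepsilon$. Success therefore requires

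$$N>\frac{1}{6\rho^js^{j-1}}=\Omega\Big(\frac n{k^j}\min\big(1/\varepsilon,\;n^{j-1}\big)\Big).\qquad∎$$

**Lemma 10.** $N_{\rm var}=\Omega(n/\log n)$.

*Proof.* Fix a third of the points on each side of the root. Assign the remaining points to sides by the words of a binary code with relative distance $1/4$ and size $2^{\Omega(n)}$, and complete each tree arbitrarily. These trees are at pairwise triplet distance at least $1/18-o(1)>2\varepsilon$. Once all randomness is fixed, $N$ answers can lead to at most $n^{3N}$ outputs. Hence $n^{3N}\ge0.9\cdot2^{\Omega(n)}$. ∎

### 4.2 An unhelpful user

**Lemma 11.** $N_{\rm fix}=\Omega(nk/\log^2n)$, *even for a top-down user.*

*Proof.* (sketch) Half of the points are divided into about $k/\log n$ groups, each large enough to meet every query. The other half form a *pool*.

The target is built from the top in phases. In each phase, known triplets connect the groups, except for certain *candidates*. One candidate, the *winner*, is split off first, together with a small hidden part of the pool. Each time the machine splits off a candidate, the user replies with a true statement about one pool point that says nothing about who won. This can go on for $\Omega(n)$ queries.

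The known triplets are arranged like a knockout tournament, so a phase uses up only $O(\log k)$ groups. There can therefore be $\Omega(k/\log^2n)$ phases, and none reveals anything about the tree on the bulk of the pool. Appendix A gives the full proof. ∎

## 5 Future Work

The logarithmic gaps in Theorem 1 remain open. We do not know whether the same rates can be reached in polynomial time, or by a machine that commits to a whole tree before $S$ is drawn, as a posterior sampler does. Non-binary targets and users who make mistakes are natural next cases.

## A Proof Details

**Lemma 5.** *There is an absolute constant $0<\delta\le\eta$ with the following property. If $d(T,T^*)\le\delta$ and $1\le|I|\le3$, then some tree $T'$ that agrees with $T$ on $X\setminus I$ has $d_I(T',T^*)\le\eta$.*

*Proof.* If $|I|=k$, attach $T^*|_I$ anywhere on $T|_{X\setminus I}$. Otherwise, let $m=\lceil18/\eta\rceil$ and $\delta=\eta/(2(5m)^3)$. Draw independent uniform $(k-|I|)$-subsets $R_1,\dots,R_m$ of $X\setminus I$. Let $Q$ be their union, and let $Q'$ be the union of the first $m-1$.

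*The tree $T$ is usually right on $Q$.* As in (P2), place each $R_i$ inside a uniform $k$-set, independently. Split each of these at random into five parts of size at most $\lfloor k/3\rfloor$. Any three points of $Q$ lie in a union of three parts. By (P1), $T$ is wrong on $Q$ with probability at most $(5m)^3\delta=\eta/2$.

*Nine points locate $I$.* Give every tree a stem edge above its root. An extension of $T^*|_Q$ to $Q\cup I$ is specified by the edge from which each point of $I$ hangs, together with the arrangement of the points that hang from each edge.

Mark the edges, at most three, that are used by $T^*|_{Q\cup I}$. For a marked edge with lower endpoint $v$, choose these *witnesses* by a fixed rule:

- one leaf under each child of $v$, or $v$ itself if it is a leaf;
- one leaf under the sibling of $v$, if it has a sibling.

There are at most nine witnesses, and they depend only on $Q$. At most nine of the sets $R_i$ can be the only one containing some witness. By symmetry, all witnesses lie in $Q'$ with probability at least $1-9/m\ge1-\eta/2$.

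Suppose they do. Every edge of $T^*|_{Q'}$ corresponds to a path in $T^*|_Q$, and each marked edge is such a path by itself. So any tree that agrees with $T^*$ on both $Q$ and $Q'\cup I$ hangs each point of $I$ from the correct edge of $T^*|_Q$. The arrangement on that edge is also correct, since it can be read from the restriction to those points and one witness below the edge. Such a tree therefore agrees with $T^*$ on $Q\cup I$.

*The regraft.* Define $T'$ from $R_1,\dots,R_{m-1}$ alone. If $T$ is wrong on $Q'$, let $T'=T$. Otherwise start from $T|_{X\setminus I}$. For each edge of $T^*|_{Q'}$ from which points of $I$ hang in $T^*$, copy their arrangement onto an edge of the corresponding path. Then $T'$ agrees with $T$ on $X\setminus I$ and with $T^*$ on $Q'\cup I$.

With probability at least $1-\eta$, the tree $T$ is right on $Q$ and the witnesses lie in $Q'$. In that event $T'$ is right on $I\cup R_m$. Since $R_m$ is independent of $T'$, we have $\mathbb E\,d_I(T',T^*)\le\eta$. Some outcome gives the required tree. ∎

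**Lemma 11.** $N_{\rm fix}=\Omega(nk/\log^2n)$, *even for a top-down user.*

*Proof.* If $k<1024\cdot400\ln n$, the claim follows from Lemma 10. Otherwise let $m\ge1024$ be the largest power of two that is at most $k/(400\ln n)$, and put

$$F=\Big\lfloor\frac{m}{100\log_2m}\Big\rfloor,\qquad\tau=\Big\lfloor\frac n{640}\Big\rfloor.$$

We give a random target and user against which every machine making at most $F\tau/2$ queries errs with probability greater than $1/10$. By averaging, some fixed target and user do the same. This suffices, since $F\tau=\Omega(nk/\log^2n)$.

#### The target

Form $4m$ *groups* of $\lfloor n/(8m)\rfloor$ points. The remaining points, at least $n/2$ of them, form the *pool*. One group is the anchor $r$, also written $g_0$.

Take an auxiliary complete binary tree, the *bracket*, with leaves $1,\dots,m$. Assign a group $g_v$ to each of its nodes, and a second group $u_v$ to each internal node. These groups are distinct from one another and from $r$. Write $p$ for the group $g_v$ currently assigned to the root of the bracket.

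For each of $F$ phases, draw a *winner* $w$ uniformly from $\{1,\dots,m\}$. Also draw a *label* $\ell(y)$ for each pool point, equal to $0$ with probability $1/2$ and to each of $1,\dots,m$ with probability $1/(2m)$. All these choices are independent.

The target is built from the top. To *split off* a set is to make it a cluster whose sibling contains all the points that remain. Inside that cluster we use a fixed tree determined by its points. A phase does the following.

1. Split off $g_w$ together with the remaining pool points of label $w$.
2. Visit the proper ancestors $v$ of $w$ in the bracket, from the bottom up. If $w$ is under the left child of $v$, split off $g_v$. Otherwise split off $g_v\cup u_v$.
3. Assign never-used groups to all nodes on the path from $w$ to the root.

This uses at most $3m-1+F(2\log_2m+1)\le4m$ groups.

After the last phase, split off the groups $g_v$ currently assigned to the bracket, children before parents. Then split off all remaining groups together. What is left is a subset $Y^*$ of the pool. Give it a fixed shape and a uniformly random labeling.

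The expected fraction of the pool that is lost is at most $F/(2m)\le1/200$. By Markov's inequality, $|Y^*|\ge3n/8$ except with probability $1/50$.

#### Some true triplets

Fix a phase, and call a point *live* if no earlier phase split it off. The following triplets hold in $T^*$, for any choice of distinct points from the named groups.

- **(A)** $g_vu_v|g_{v'}$ and $u_vr|g_{v''}$, where $v$ has left child $v'$ and right child $v''$. Also $zr|p$, for any live $z$ that is neither in the pool nor in a group currently assigned to the bracket.
- **(B)** $y\,g_{\ell(y)}|p$, for any live pool point $y$.
- **(C)** $g_ir|p$, for $1\le i\le m$ with $i\ne w$.

In (B) with $\ell(y)=w$, the two paired points are split off together, without $p$. In the other triplets with outgroup $p$, both paired points outlast $p$.

For the first two triplets in (A), note that $v$ and its children keep their groups until the first phase, from this one on, whose winner lies under $v$. Suppose that winner is under $v'$, or that there is no such phase. Then $g_{v'}$ is split off before $g_v$, while $u_v$ and $r$ outlast both $g_{v'}$ and $g_{v''}$. If instead the winner is under $v''$, then $g_v\cup u_v$ is a cluster, and $g_{v''}$ is split off before $u_v$ and $r$. Both triplets hold in either case.

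Call a triplet *public* in this phase if it holds however the current phase, the later phases and the final labeling turn out. The triplets (A) are public. So is every true triplet that involves a point that is not live, because the live points form a cluster and the tree outside it is already determined.

#### The user

The user works through the phases in order, and moves on after answering $\tau$ queries in a phase. The user consults the labels of the current phase only by looking one up in full, or by asking a question of the form "is $\ell(y)=i$?" Let $q_i$ count the questions about label $i$ asked so far in the phase.

Say that $ab|c$ is *cut* at a node of the displayed tree if all three points lie below that node, with $a$ and $b$ under different children. A cut triplet is violated. Assume that $S$ meets every group, and let $\nu$ be the lowest common ancestor of the live points in the displayed tree. The user applies the following rules.

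1. If a public triplet is cut at $\nu$ or at one of its ancestors, return one that is cut at the highest such node.

Otherwise, (A) puts all live points of $S$ outside the pool and $g_1,\dots,g_m$ under the same child of $\nu$. Call that child the *near* side, and the other child the *far* side. The near side includes the points of $r$.

2. If the far side meets none of $g_1,\dots,g_m$, it contains a live pool point $y$. Look up $\ell(y)$ and return (B).

Otherwise, let $i\ge1$ be the least index such that $g_i$ meets the far side. Call a live pool point *eligible for $i$* if, in this phase, its label has not been found and it has not been asked about for $0$ or $i$.

3. If $q_0,q_i<n/16$, scan the eligible points $y$ of $S$ in a fixed order. Ask whether $\ell(y)=i$ if $y$ is near, and whether $\ell(y)=0$ if $y$ is far. At the first yes, return (B), using a point of $g_{\ell(y)}$ on the side opposite to $y$.
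4. If $q_0<n/16\le q_i$ and $i\ne w$, return (C), using a far point of $g_i$.
5. In the remaining cases the phase *ends early*, and the next phase answers the same query.

The user *fails* if $S$ misses a group or a scan finds no yes. After a failure, or after the last phase, the user follows any fixed top-down rule.

Every returned triplet is true and is cut. Any triplet cut strictly above $\nu$ involves a point that is not live, so it is public if it is true. Hence no true triplet is cut above the node where the correction is made, and the user is top-down.

#### Failures are rare

Condition on the winners, the earlier phases, the subsets, the machine's coins, and everything the user has consulted so far. The label of an eligible point is then constrained only by negative answers about other values. So

$$\Pr[\text{yes}]\ge\frac12\ \text{ for a question about }0,\qquad\Pr[\text{yes}]\ge\frac1{2m}\ \text{ for any other question}.\tag{1}$$

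If $|Y^*|\ge3n/8$, then whenever rule 3 applies, at least $3n/8-\tau-n/8\ge n/8$ points are eligible. For each phase and each $i$, the eligible set is determined before $S$ is drawn. So when $|Y^*|\ge3n/8$, a failure requires one of three events.

- The subset misses a group. For a given group, this has probability at most $e^{-k/(16m)}$.
- The subset has fewer than $k/16$ points from an eligible set of size at least $n/8$. For a given set, this has probability at most $e^{-k/64}$.
- A scan receives at least $k/16$ negative answers in a row. By (1), this has probability at most $e^{-k/(32m)}$.

Each bound is at most $n^{-12}$. A union bound over queries, phases, groups and labels shows that these events have total probability $o(1)$.

#### Most phases last

Consider an imaginary version of a phase in which rule 4 is applied even when $i=w$. Extend the machine arbitrarily to inconsistent transcripts. The imaginary phase is independent of $w$, and it coincides with the real phase until the real one ends.

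It contains at most $\tau$ positive answers. By (1), its final counts therefore satisfy

$$\mathbb E\Big[\frac{q_0}2+\frac1{2m}\sum_{i=1}^mq_i\Big]\le\tau,\qquad\text{and so}\qquad\mathbb E[q_0+q_w]\le2\tau.$$

The real phase can end early only if $q_0+q_w\ge n/16$, which has probability at most $32\tau/n\le1/20$. By Markov's inequality, fewer than $F/2$ phases end early, except with probability $1/10$.

#### The pool stays unknown

With probability at least $0.85$, we have $|Y^*|\ge3n/8$, the user does not fail, and the phases cover all of the first $F\tau/2$ queries. This event, and the transcript on it, do not depend on the final labeling of $Y^*$.

Given the event, the output is wrong on each triple of $Y^*$ with probability $2/3$. So with conditional probability at least $1/2$, it is wrong on at least a third of them. Its triplet distance is then at least $\frac13(3/8)^3-o(1)>10^{-4}$. The machine thus errs with probability greater than $0.4$. ∎
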